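# The critical radius of the Newton trust-region method: exact complexity of gradient-anchored updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual trust-region radius updates all come with the worst-case bound $\mathcal O(\varepsilon^{-2})$. We ask whether they are equally slow when the model uses the exact Hessian, and show that they are not.

Let the Hessian be bounded and $L_H$-Lipschitz, and let a standard update be capped at $\kappa\|\nabla f(x_k)\|^\alpha$. With the classical ratio test and exact subproblem solutions, the worst-case complexity is $\Theta(\varepsilon^{-(1+\alpha)})$ for $1/2<\alpha\le1$ and $\Theta(\varepsilon^{-2})$ for $\alpha<1/2$. At $\alpha=1/2$ it is $\Theta(\varepsilon^{-3/2})$ if $L_H\kappa^2<2$ and $\Theta(\varepsilon^{-2})$ if $L_H\kappa^2>2$. The exponent therefore jumps at the *critical radius* $\sqrt{2\|\nabla f(x_k)\|/L_H}$, and the constant $2$ is exact.

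The results cover gradient-scaled, fixed-factor and step-driven updates. With a less precise threshold, they extend to the criticality-anchored update and to Hölder continuous Hessians.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^p} f(x),$$
with $f$ twice continuously differentiable and possibly nonconvex. We count the iterations needed to reach a point where $\|\nabla f(x)\|\le\varepsilon$.

**Trust-region methods.** These methods minimise a quadratic model over a ball of radius $\Delta_k$. They accept the step when the actual decrease is at least a fixed fraction of the predicted one [5, 14]. We study the Newton version, whose model is the second-order Taylor polynomial of $f$.

**The radius update problem.** Rieussec and Bastin [15] derive the bound $\mathcal O(\varepsilon^{-2})$ for five classes of updates from common structural conditions. Three classes ignore the gradient $g_k$, and two tie the radius to $\|g_k\|$. They also record an intermediate family from Yuan's survey [19], which ties the radius to $\|g_k\|^\alpha$. The existing complexity analyses of this family [8, 9] rest on the Cauchy decrease. They give no reason to prefer an intermediate exponent to $0$ or $1$.

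**Contributions.** We address three questions.

1. Does the exponent $\alpha$ affect the worst-case complexity of the Newton trust-region method?
2. Which exponent is best?
3. How large may the radius be before the benefit of exact Hessians is lost?

Suppose the radius is capped at $\kappa\|g_k\|^\alpha$. Let $W(\varepsilon)$ be the worst-case iteration count over functions with a bounded, $L_H$-Lipschitz Hessian, in any fixed dimension $p\ge3$. Theorem 5.4 gives
$$
W(\varepsilon)=\begin{cases}
\Theta(\varepsilon^{-2}), & 0<\alpha<1/2,\\
\Theta(\varepsilon^{-2}), & \alpha=1/2,\ L_H\kappa^2>2,\\
\Theta(\varepsilon^{-3/2}), & \alpha=1/2,\ L_H\kappa^2<2,\\
\Theta(\varepsilon^{-(1+\alpha)}), & 1/2<\alpha\le1.
\end{cases}\tag{1.1}
$$

The two ends of the family are slow for opposite reasons. At $\alpha=1$ the steps are too short. Above the critical radius, the Taylor remainder of a Newton step can recreate the whole gradient that the step removes, while $f$ hardly decreases. Every exponent in $(1/2,1)$ avoids the worst of both effects and beats $\varepsilon^{-2}$, without knowledge of any problem constant.

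**Relation to existing work.** The gradient-scaled rule is due to Yuan and Fan [20]. Its power version belongs to Toint's nonlinear stepsize control framework [18], analysed by Grapiglia, Yuan and Yuan [8, 9]. We know of no earlier nonconvex bound below order $\varepsilon^{-2}$ for it. The second-order analysis in [16] does not lower this exponent.

The order $\varepsilon^{-3/2}$ is optimal among dimension-free bounds [2], and several trust-region variants attain it.

- The fixed-radius method chooses its radius from $\varepsilon$ and $L_H$ [13, §8.7; 6].
- The methods of Curtis, Robinson and Samadi [7], Hamad and Hinder [10] and Sirotenko [17] modify the ratio.
- Jiang et al. [11] attain it up to a logarithm, using a radius proportional to $\|g_k\|^{1/2}$, a regularised model and no ratio test. Their principle that each step reduces either the function or the gradient also underlies our upper bounds.

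Cartis, Gould and Toint [3, 4] showed that Newton's method can need order $\varepsilon^{-2}$ iterations when the Hessian is Lipschitz along the iterates. Jiang, Marumo, Jiang and Takeda [12] quantify the cost of unknown parameters for two classes of updates. The first never cuts the radius below the length of a perfectly predicted step, and the second reads only the ratios. The capped rules studied here belong to neither class. The slow Newton chain of [12] has a globally Lipschitz Hessian and steps of order $\sqrt{\varepsilon/L_H}$, so it already yields the lower bound in the first line of (1.1).

**What is new here.** The last two lines of (1.1) are new, as is the location of the transition. Locating it requires a slow Newton sequence whose steps exceed the critical radius by an arbitrarily small relative amount, measured against the global Lipschitz constant. We build one from a harmonic cubic. Lemma 2.1 is standard, and Lemma 2.2(i) has a counterpart in [10, Lemma 2]. The borderline value $L_H\kappa^2=2$ is not settled.

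**Outline.** Section 2 presents the algorithm and its one-step estimates. Section 3 gives two structural conditions and the upper bound they imply. Section 4 proves the lower bounds. Section 5 treats the individual mechanisms, and Section 6 concludes.

**Notation.** We write $g_k=\nabla f(x_k)$, $G_k=\|g_k\|$ and $H_k=\nabla^2f(x_k)$. Vectors carry the Euclidean norm, and matrices and higher derivatives the induced norms. The parameters satisfy
$$0<\eta\le\eta_1\le\eta_2<1,\qquad 0<\gamma_1\le\gamma_2<1<\gamma_3.$$
Complexity estimates refer to $\varepsilon\to0$. Their constants depend only on the problem class and the update rule.

## 2 The Newton trust-region algorithm and its subproblem

### 2.1 The algorithm

**Algorithm 1.** Given $x_0$ and $\Delta_0>0$, repeat for $k=0,1,\dots$ while $g_k\ne0$:

- **Step 1.** Set $m_k(s)=f(x_k)+g_k^\top s+\frac12s^\top H_ks$.
- **Step 2.** Compute a global minimiser $s_k$ of $m_k$ on $\|s\|\le\Delta_k$. Set $P_k=m_k(0)-m_k(s_k)$.
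- **Step 3.** Set $\rho_k=(f(x_k)-f(x_k+s_k))/P_k$. Take $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}=x_k$ otherwise.
- **Step 4.** Choose $\Delta_{k+1}$ by the update rule.

The sets of successful and unsuccessful iterations are $\mathcal S=\{k:\rho_k\ge\eta\}$ and $\mathcal U=\{k:\rho_k<\eta\}$.

### 2.2 Assumptions on the function

Fix $p\ge3$, $\nu\in(0,1]$ and $F,L,L_H>0$. The problem class consists of the pairs $(f,x_0)$, with $f\in C^2(\mathbb R^p)$, that satisfy the following assumptions.

**Assumption f.Bb** (bounded gap). $f(x_0)-\inf f\le F$.

**Assumption f.Lg** (Lipschitz gradient). $\|\nabla^2f(x)\|\le L$ for all $x$.

**Assumption f.Hh** (Hölder Hessian). $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|^\nu$ for all $x,y$.

Let $T_\varepsilon=\inf\{k:G_k\le\varepsilon\}$. Let $W(\varepsilon)$ be its supremum over the class and over any choices left open by the algorithm. Since $f(x_k)\le f(x_0)$, the first two assumptions give $G_k\le\sqrt{2LF}$.

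Define
$$E(r)=\frac{L_H}{1+\nu}\,r^{1+\nu},\qquad R=E^{-1}.$$
The quantity $E(r)$ bounds the error of the model gradient at distance $r$. We call $R(t)$ the *critical radius* at gradient norm $t$. For $\nu=1$ it equals $\sqrt{2t/L_H}$.

### 2.3 General dynamics of the radius

**Lemma 2.1.** *For any update rule, the following hold.*

*(a) $P_k\ge\frac12G_k\min\{\Delta_k,G_k/L\}$, and $\sum_{k\in\mathcal S}P_k\le F/\eta$.*

*(b) If $\rho_k<\eta_2$, then*
$$\Delta_k>\frac{(1-\eta_2)G_k}{2L}\qquad\text{and}\qquad P_k\le\frac{\|s_k\|E(\|s_k\|)}{2(1-\eta_2)}.$$

*(c) If $k\in\mathcal S$, then $G_{k+1}\le E(\|s_k\|)+2P_k/\Delta_k$. The last term may be omitted when $\|s_k\|<\Delta_k$.*

*Proof.* Part (a) is the Cauchy decrease [14, Lemma 4.3] together with a telescoping sum.

If $\rho_k<\eta_2$, Taylor's theorem gives
$$(1-\eta_2)P_k<f(x_k+s_k)-m_k(s_k)\le\min\left\{L\|s_k\|^2,\ \tfrac12\|s_k\|E(\|s_k\|)\right\}.$$
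This proves the second inequality in (b). If the first failed, (a) would give $(1-\eta_2)P_k\ge L\Delta_k^2$, a contradiction.

By [14, Theorem 4.1], there is $\lambda\ge0$ with
$$g_k+H_ks_k=-\lambda s_k,\qquad H_k+\lambda I\succeq0,\qquad \lambda(\Delta_k-\|s_k\|)=0.$$
Hence
$$P_k=\tfrac12s_k^\top(H_k+\lambda I)s_k+\tfrac12\lambda\|s_k\|^2\ge\tfrac12\lambda\|s_k\|\Delta_k.$$
Part (c) follows from $\|\nabla f(x_k+s_k)\|\le\lambda\|s_k\|+E(\|s_k\|)$. ∎

Part (b) bounds the radius below by a multiple of the current gradient norm. A much larger bound is available in terms of the *next* gradient norm. Set
$$c_0=\tfrac12\gamma_1^3(1-\eta_2).$$

**Lemma 2.2.** *Suppose $\gamma_1\|s_j\|\le\Delta_{j+1}\le\Delta_j$ for all $j\in\mathcal U$, and let $k\in\mathcal S$.*

*(i) If $\rho_k<\eta_2$ or $\|s_k\|<\Delta_k$, then $\|s_k\|\ge c_0R(G_{k+1})$.*

*(ii) If $k-1\in\mathcal U$, then $\Delta_k\ge c_0R(G_{k+1})$.*

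*Proof.* In case (i), Lemma 2.1(b,c) gives
$$G_{k+1}\le\Big(1+\frac1{1-\eta_2}\Big)E(\|s_k\|)\le E(\|s_k\|)/c_0.$$

In case (ii), iterations $k-1$ and $k$ share their model and $\Delta_k\le\Delta_{k-1}$, so $P_k\le P_{k-1}$. Lemma 2.1(b) at $k-1$, with $\|s_{k-1}\|\le\Delta_k/\gamma_1$, gives
$$P_k\le\frac{\Delta_kE(\Delta_k)}{2\gamma_1^3(1-\eta_2)}.$$
By Lemma 2.1(c), $G_{k+1}\le E(\Delta_k)/c_0$.

Both claims now follow from $R(c_0t)\ge c_0R(t)$. ∎

## 3 Abstract conditions and upper complexity bounds

### 3.1 Anchors and the two structural conditions

**Definition 3.1.** An *anchor* is a function $\omega:(0,\infty)\to(0,\infty)$ such that, for some $a\in(0,1]$,
$$\lambda\,\omega(t)\le\omega(\lambda t)\le\lambda^a\omega(t)\qquad(t>0,\ 0<\lambda\le1).$$
It is *subcritical* if $\limsup_{t\to0}\omega(t)/R(t)<1$.

The main example is $\omega(t)=\kappa t^\alpha$ with $0<\alpha\le1$. Every anchor is an increasing bijection of $(0,\infty)$, the ratio $t/\omega(t)$ is nondecreasing, and
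$$\lambda^{1/a}\omega^{-1}(r)\le\omega^{-1}(\lambda r)\le\lambda\,\omega^{-1}(r)\qquad(0<\lambda\le1).\tag{3.1}$$
If $\omega$ is subcritical, there are $q\in[\gamma_2,1)$ and $t_*>0$ such that
$$E(\omega(t))\le qt\qquad(0<t\le t_*).\tag{3.2}$$

**Condition C.Ceil($\omega$)** (the anchor bounds the radius). We have $\Delta_0\le\omega(G_0)$ and
$$
\Delta_{k+1}\le\begin{cases}\gamma_2\Delta_k,&k\in\mathcal U,\\
\max\{\gamma_2\Delta_k,\ \omega(G_k),\ \omega(G_{k+1})\},&k\in\mathcal S.\end{cases}
$$

**Condition C.Floor($\omega$)** (no needless contraction). We have $\Delta_0\ge\omega(G_0)$ and
$$
\Delta_{k+1}\ge\begin{cases}\gamma_1\|s_k\|,&k\in\mathcal U,\\
\min\{\theta_k\|s_k\|,\ \omega(G_k),\ \omega(G_{k+1})\},&k\in\mathcal S,\end{cases}
$$
where $\theta_k=1$ if $\rho_k\ge\eta_2$ and $\theta_k=\gamma_1$ otherwise.

By induction, C.Ceil($\omega$) implies
$$\Delta_k\le\omega\big(\max_{j\le k}G_j\big)\le\omega(\sqrt{2LF}).\tag{3.3}$$

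### 3.2 A lower bound on the radius

Call $K$ a *checkpoint* if $K<T_\varepsilon$ and either $K=0$ or $K-1\in\mathcal S$. In particular, $G_k>\varepsilon$ for all $k\le K$.

**Lemma 3.2.** *Assume C.Ceil for some anchor. If every checkpoint is at most $\bar K$, then $T_\varepsilon\le\bar K+\mathcal O(\log(1/\varepsilon))$.*

*Proof.* We may assume $T_\varepsilon>0$. Let $K$ be the last checkpoint. Each rejection at $x_K$ multiplies the radius by at most $\gamma_2$. By Lemma 2.1(b), it also requires a radius above $(1-\eta_2)\varepsilon/(2L)$. In view of (3.3), a successful iteration $k$ occurs within $\mathcal O(\log(1/\varepsilon))$ iterations. Since $k+1$ is not a checkpoint, $T_\varepsilon\le k+1$. ∎

**Proposition 3.3.** *Assume C.Floor($\omega$) and $\Delta_{k+1}\le\Delta_k$ on $\mathcal U$. If $K$ is a checkpoint, then*
$$\Delta_k\ge\min\{\omega(\varepsilon),\ \gamma_1c_0R(\varepsilon)\}\qquad(k<K).$$

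*Proof.* We first use induction over the successful indices $k<K$. The case $k=0$ is part of C.Floor. If $k-1\in\mathcal U$, apply Lemma 2.2(ii).

Suppose $k-1\in\mathcal S$. If Lemma 2.2(i) applies at $k-1$, then $\theta_{k-1}\|s_{k-1}\|\ge\gamma_1c_0R(\varepsilon)$. Otherwise $\theta_{k-1}\|s_{k-1}\|=\Delta_{k-1}$, which satisfies the bound by induction. In both cases C.Floor gives the bound at $k$.

Finally, the radius at an unsuccessful $k<K$ is at least the radius at the next successful index, and that index is below $K$. ∎

### 3.3 Worst-case complexity below the critical radius

**Theorem 3.4.** *Let $\omega$ be subcritical. Suppose the rule satisfies C.Ceil($\omega$) and C.Floor($c\omega$) for some $c>0$. Then*
$$W(\varepsilon)=\mathcal O\Big(\frac1{\varepsilon\,\omega(\varepsilon)}\Big).$$

A successful step may still decrease $f$ by only order $\varepsilon^2$. The proof therefore bounds a sum over all iterations.

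*Proof.* Take $q$ and $t_*$ from (3.2). Set $c_1=\min\{c,\gamma_1c_0\}$ and $\delta=c_1\omega(\varepsilon)$. Let $\varepsilon$ be small enough that $\varepsilon\le t_*$ and $\delta\le qt_*/L$. Let $K\ge1$ be a checkpoint. Since $\omega(\varepsilon)\le R(\varepsilon)$, Proposition 3.3 gives $\Delta_k\ge\delta$ for $k<K$.

Let $k_0<\dots<k_n=K-1$ be the successful indices below $K$. Put $j_0=0$ and $j_i=k_{i-1}+1$. The iterate is constant on each block $\{j_i,\dots,k_i\}$. Define
$$D_k=\omega^{-1}(\Delta_k),\qquad A_i=D_{j_i},\qquad \Gamma_i=G_{j_i},\qquad y_i=2P_{k_i}/\delta.$$
By C.Ceil and (3.1),
$$\sum_{k=j_i}^{k_i}D_k\le\frac{A_i}{1-\gamma_2},\qquad A_{i+1}\le\max\{qA_i,\Gamma_i,\Gamma_{i+1}\}.\tag{3.4}$$

We claim that
$$\Gamma_{i+1}\le qA_i+y_i+y_{i+1}\qquad(0\le i<n).\tag{3.5}$$
The following cases are exhaustive.

- If $A_i\le t_*$, then Lemma 2.1(c) and (3.2) give $\Gamma_{i+1}\le E(\omega(A_i))+y_i\le qA_i+y_i$.
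- If $A_i>t_*$ and $\Gamma_{i+1}\le qt_*$, then $\Gamma_{i+1}\le qA_i$.
- If $\Gamma_{i+1}>qt_*$, then Lemma 2.1(a) gives $P_{k_{i+1}}\ge\frac12\Gamma_{i+1}\delta$, that is, $\Gamma_{i+1}\le y_{i+1}$.

Set $V_i=\max\{A_i,\Gamma_i/\sqrt q\}$. From (3.4) and (3.5),
$$V_{i+1}\le\sqrt q\,V_i+(y_i+y_{i+1})/\sqrt q.$$
We have $V_0\le G_0/\sqrt q$ and $\sum_iy_i\le2F/(\eta\delta)$. Summing the recursion and using (3.4) yields
$$\sum_{k<K}D_k\le\frac{G_0+4F/(\eta\delta)}{(1-\gamma_2)\sqrt q\,(1-\sqrt q)}.$$
By (3.1), each term on the left is at least $c_1^{1/a}\varepsilon$. Hence $K=\mathcal O(1/(\varepsilon\omega(\varepsilon)))$, and Lemma 3.2 completes the proof. ∎

## 4 Lower complexity bounds

### 4.1 The cost of a small radius

**Proposition 4.1.** *Under C.Ceil($\omega$), we have $W(\varepsilon)=\Omega(1/(\varepsilon\omega(\varepsilon)))$.*

*Proof.* Fix a smooth $\psi\ge0$ with $\psi(u)=-u$ for $u\le-1$ and $\psi(u)=0$ for $u\ge1$. Let $f(x)=2\varepsilon\psi(u)$, where $u$ is the first coordinate of $x$, and start at $u=-F/(2\varepsilon)$. For small $\varepsilon$ this problem belongs to the class.

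While $u\le-1$, the gradient norm is $2\varepsilon$, and (3.3) gives $\Delta_k\le\omega(2\varepsilon)\le2\omega(\varepsilon)$. Leaving this region takes at least $(F/(2\varepsilon)-1)/(2\omega(\varepsilon))$ iterations. ∎

### 4.2 A slow Newton sequence at the critical radius

We now construct Newton steps that nearly attain the bound $G_{k+1}\le E(\|s_k\|)$, yet decrease $f$ by only order $\|s_k\|^4$. The construction uses the harmonic cubic
$$Q(u,v)=\tfrac12u^2v-\tfrac16v^3,\qquad \nabla^2Q(u,v)=\begin{pmatrix}v&u\\u&-v\end{pmatrix}.$$
This Hessian is linear in $(u,v)$ and has norm $\sqrt{u^2+v^2}$, so it is $1$-Lipschitz. Along a step of length $d$ in the $u$-direction, the quadratic model of $Q$ predicts the value exactly. Its gradient error is $d^2/2$, the largest possible. The iterates will oscillate in $u$ and drift slowly in a third coordinate.

**Theorem 4.2.** *For every $\sigma\in(0,1)$ there are $d_*>0$ and $C\ge1$ with the following property. Let $(d_k)_{k\ge0}$ be positive and satisfy*
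$$d_0\le d_*,\qquad \tfrac12d_k\le d_{k+1}\le d_k,\qquad \sum_kd_k=\infty,\qquad\sum_kd_k^4<\infty.$$
*Put $d_{-1}=d_0$ and $t_k=d_{k-1}^2/2$. Then there are $f\in C^\infty(\mathbb R^3)$ and points $x_k$ such that:*

*(i) $\nabla^2f$ is $(1+\sigma)$-Lipschitz, and $\|\nabla^2f-\operatorname{diag}(0,1,0)\|\le Cd_0$ everywhere;*

*(ii) $f(x_0)-\inf f\le Cd_0^3+\sum_{k\ge0}d_k^4$;*

*(iii) $H_k\succ0$, the step $s_k=x_{k+1}-x_k$ equals $-H_k^{-1}g_k$, and its ratio is $\rho_k=1$;*

*(iv) $\|s_k\|^2=(1+\sigma)d_k^2$ and $t_k\le G_k\le(1+\sigma)t_k$.*

*Proof.* In this proof, the constants in $\mathcal O(\cdot)$ depend only on $\sigma$, and $d_*$ is small in terms of $\sigma$. We prescribe the iterates and the derivatives there, and then interpolate.

*Step 1: the iterates.* Write $x_k=(u_k,v_k,w_k)$ and set
$$u_k=(-1)^k(d_k-d_{k+1}+d_{k+2}-\cdots),\qquad v_k=t_k-\tfrac12u_k^2.$$
Then $|u_k|\le d_k$, $u_{k+1}-u_k=(-1)^{k+1}d_k$ and $0\le v_k\le2d_k^2$. Let $w_0=0$ and $w_{k+1}=w_k+h_k$, where
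$$h_k=\big(\sigma d_k^2-(v_{k+1}-v_k)^2\big)^{1/2}\in\big[\tfrac12\sqrt\sigma\,d_k,\ \sqrt\sigma\,d_k\big].$$
Thus $\|s_k\|^2=(1+\sigma)d_k^2$ and $w_k\to\infty$. For $z_k=(u_k,1,0)^\top$ we obtain
$$z_k^\top s_k=t_{k+1}-t_k-\tfrac12(u_{k+1}-u_k)^2=-t_k.\tag{4.1}$$

*Step 2: the derivatives at the iterates.* Define
$$H_k=z_kz_k^\top+\operatorname{diag}\Big(\frac{d_k^2}4,\ 0,\ \frac{d_k^4}{2h_k^2}\Big),\qquad g_k=-H_ks_k.$$
The matrix $H_k$ is positive definite. By (4.1),
$$g_k=\Big(t_ku_k+(-1)^k\frac{d_k^3}4,\ \ t_k,\ \ -\frac{d_k^4}{2h_k}\Big)^\top.$$
The first and third entries are $\mathcal O(d_k^3)$, which gives (iv). The predicted decrease is
$$P_k=\tfrac12s_k^\top H_ks_k=\tfrac18d_{k-1}^4+\tfrac38d_k^4,$$
so $\sum_kP_k\le\sum_{k\ge0}d_k^4$.

*Step 3: the main term.* Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. With $r=\sqrt{u^2+v^2}$ and $N\ge1$, put
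$$\chi(u,v)=\beta\Big(\frac1N\log\frac r{2d_0}\Big),\qquad f_1(u,v,w)=\tfrac12v^2+\chi(u,v)Q(u,v),$$
where $\chi(0,0)=1$. There is an absolute constant $c$ such that
$$\|D^j\chi\|\le \frac{c}{Nr^j}\quad(1\le j\le3),\qquad \|D^jQ\|\le cr^{3-j}\quad(0\le j\le2).$$
Since $\|D^3Q\|=1$, the Leibniz rule gives $\|D^3f_1\|\le1+c'/N$ with $c'$ absolute. Fix $N$, depending only on $\sigma$, so that this is at most $1+\sigma/2$.

The function $\chi$ vanishes for $r\ge2e^Nd_0$. Hence $|\chi Q|=\mathcal O(d_0^3)$ and $\|D^2(\chi Q)\|=\mathcal O(d_0)$ everywhere.

Each $x_k$ has $r\le2d_0$, so $\chi=1$ near it. Therefore
$$
\nabla f_1(x_k)=\begin{pmatrix}u_kv_k\\t_k-v_k^2/2\\0\end{pmatrix},\qquad
\nabla^2f_1(x_k)=\begin{pmatrix}v_k&u_k&0\\u_k&1-v_k&0\\0&0&0\end{pmatrix}.
$$
Comparison with Step 2 gives
$$f_1(x_k)=\mathcal O(d_k^4),\qquad g_k-\nabla f_1(x_k)=\mathcal O(d_k^3),\qquad H_k-\nabla^2f_1(x_k)=\mathcal O(d_k^2).\tag{4.2}$$

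*Step 4: two small corrections.* Let
$$f_2(u,v,w)=\sum_kP_k\,\beta\big((w-w_k)/h_k\big).$$
This function is smooth and nonnegative, and it equals the constant $\sum_{j\ge k}P_j$ near $x_k$. The derivatives of different terms have disjoint supports. Hence $\|D^jf_2\|=\mathcal O(d_0^{4-j})$ for $1\le j\le3$.

Let $\pi_k$ be the quadratic polynomial whose value, gradient and Hessian at $x_k$ are
$$-f_1(x_k),\qquad g_k-\nabla f_1(x_k),\qquad H_k-\nabla^2f_1(x_k).$$
With $r_k=\sqrt\sigma\,d_k/4$, let
$$f_3(x)=\sum_k\beta\big(\|x-x_k\|/r_k\big)\,\pi_k(x).$$
The supports are disjoint because $r_k+r_{k+1}\le h_k$. They are locally finite because $w_k\to\infty$. By (4.2), $\|D^jf_3\|=\mathcal O(d_0^{4-j})$ for $0\le j\le3$.

*Step 5: conclusion.* Put $f=f_1+f_2+f_3$. At $x_k$ it has value $\sum_{j\ge k}P_j$, gradient $g_k$ and Hessian $H_k$. This proves (iii). Moreover,
$$\|D^3f\|\le1+\sigma/2+\mathcal O(d_0)\le1+\sigma.$$
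The second-derivative estimates above give the rest of (i). Finally, $f\ge-\mathcal O(d_0^3)$ and $f(x_0)=\sum_kP_k$, which gives (ii). ∎

### 4.3 Worst-case complexity above the critical radius

Set $\Lambda_1=1$. For $\nu<1$, set $\Lambda_\nu=12C$, where $C$ is the absolute constant that Theorem 4.2 provides for $\sigma=1/2$. Call an anchor *supercritical* if
$$\liminf_{t\to0}\omega(t)/R(t)>\Lambda_\nu.$$

**Theorem 4.3.** *Let $\omega$ be supercritical. Suppose the rule satisfies C.Floor($\omega$) at least as long as all computed ratios equal $1$. Then, for all sufficiently small $\varepsilon$,*
$$W(\varepsilon)\ge\frac{FL}{512\,\varepsilon^2}.$$

*Proof.* Put $n=\lfloor FL/(512\varepsilon^2)\rfloor$ and $d_k=d_0(1+k/n)^{-1/2}$. Take $f$ from Theorem 4.2 and rescale it to
$$\tilde f(x)=\tfrac12L\ell^2f(x/\ell),$$
with $\sigma$, $\ell$ and $d_0$ chosen below. If $p>3$, add $L/4$ times the squared norm of the remaining coordinates, and start them at zero.

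From now on, $s_k$ and $G_k$ refer to the Newton sequence of $\tilde f$. Its ratios equal $1$, and
$$\|s_k\|=\ell\sqrt{1+\sigma}\,d_k,\qquad G_k\ge\tau_k:=\tfrac14L\ell d_{k-1}^2.$$
Note that $\tau_{k+1}\ge\tau_0/2$ for $k\le n$.

*Case $\nu=1$.* Choose $\sigma$ so that $\omega(t)\ge(1+\sigma)R(t)$ for small $t$, and let $\ell=L(1+\sigma)/(2L_H)$. Then $\nabla^2\tilde f$ is $L_H$-Lipschitz, and
$$\|s_k\|=(1+\sigma)R(\tau_{k+1}).$$

*Case $\nu<1$.* Take $\sigma=1/2$. By Theorem 4.2(i),
$$\|\nabla^2\tilde f(x)-\nabla^2\tilde f(y)\|\le L\min\{Cd_0,\ \|x-y\|/\ell\}\le L(Cd_0)^{1-\nu}\ell^{-\nu}\|x-y\|^\nu.$$
Define $\ell$ by $L(Cd_0)^{1-\nu}\ell^{-\nu}=L_H$. For $k\le n$,
$$E(\|s_k\|)\le\tfrac32L_H(\ell d_0)^{1+\nu}\le6C\tau_0\le12C\tau_{k+1}.$$
Hence $\|s_k\|\le\Lambda_\nu R(\tau_{k+1})$.

In both cases $\tau_0$ is a constant multiple of a positive power of $d_0$. Choose $d_0$ so that $\tau_0=4\varepsilon$. As $\varepsilon\to0$, we have $d_0\to0$ while $\ell$ stays bounded. For small $\varepsilon$, therefore, $\|\nabla^2\tilde f\|\le\frac12L(1+Cd_0)\le L$. Since $\sum_kd_k^4\le2nd_0^4$, the initial gap is at most
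$$\tfrac12L\ell^2(Cd_0^3+2nd_0^4)=o(1)+256n\varepsilon^2/L\le F.$$
Thus the problem belongs to the class. Supercriticality also gives, for small $\varepsilon$,
$$\|s_k\|\le\omega(\tau_{k+1})\le\min\{\omega(G_k),\omega(G_{k+1})\}\qquad(k\le n).$$

In particular, $\Delta_0\ge\|s_0\|$. Suppose $\Delta_k\ge\|s_k\|$ for some $k\le n$. The Newton step is then the unique solution of the subproblem, and it is accepted with $\rho_k=1$. C.Floor gives $\Delta_{k+1}\ge\|s_k\|\ge\|s_{k+1}\|$.

By induction, Algorithm 1 follows the Newton sequence, and $G_k\ge2\varepsilon$ for $k\le n$. Hence $T_\varepsilon\ge n+1$. ∎

**Remark 1** (a single function). For $\nu=1$, the scale $\ell$ does not depend on $\varepsilon$. Take instead $d_k=d_0(1+k)^{-1/4-\zeta}$, with $0<\zeta\le1/4$ and $d_0$ small. The same induction gives one function in the class on which $G_k\ge c(1+k)^{-1/2-2\zeta}$ for all $k$, for some $c>0$.

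## 5 Verification of conditions for individual mechanisms

Each rule below uses an anchor $\omega$ and starts from $\Delta_0=\omega(G_0)$.

### 5.1 Capped fixed-factor and step-driven updates

**Update R-cap($\omega$).** Set $\Delta_{k+1}=\min\{\hat\Delta_{k+1},\omega(G_{k+1})\}$, where $\hat\Delta_{k+1}\in[\gamma_1\|s_k\|,\gamma_3\Delta_k]$ satisfies
$$\hat\Delta_{k+1}\le\gamma_2\Delta_k\ \text{ if }\rho_k<\eta_1,\qquad \hat\Delta_{k+1}\ge\|s_k\|\ \text{ if }\rho_k\ge\eta_2.$$

The fixed-factor rule R-delta and the step-driven rule R-step of [15], with bounded expansion, are valid choices of $\hat\Delta_{k+1}$.

This update satisfies C.Ceil($\omega$) and C.Floor($\omega$). On $\mathcal S$ both are immediate. On $\mathcal U$ the cap is inactive, since $\hat\Delta_{k+1}\le\gamma_2\Delta_k\le\omega(G_{k+1})$.

### 5.2 Criticality-anchored update

**Update R-DFO($\omega$).**
$$\Delta_{k+1}=\begin{cases}\gamma_1\Delta_k,&\rho_k<\eta_1,\\
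\gamma_2\Delta_k,&\rho_k\ge\eta_1\text{ and }\Delta_k>\omega(G_k),\\
\gamma_3\Delta_k,&\text{otherwise.}\end{cases}$$

**Proposition 5.1.** *R-DFO($\omega$) satisfies C.Ceil($\gamma_3\omega$) and C.Floor($\gamma_2\omega$).*

*Proof.* The first two branches give at most $\gamma_2\Delta_k$, and the third at most $\gamma_3\omega(G_k)$. The three branches give at least $\gamma_1\|s_k\|$, $\gamma_2\omega(G_k)$ and $\|s_k\|$, respectively. Unsuccessful iterations use the first branch. ∎

### 5.3 Gradient-scaled update

**Update R-grad($\omega$).** Set $\Delta_k=\mu_k\omega(G_k)$, with $\mu_0=1$ and
$$\mu_{k+1}=\begin{cases}\gamma_1\mu_k,&\rho_k<\eta_1,\\
\gamma_2\mu_k,&\eta_1\le\rho_k<\eta_2,\\
\min\{\gamma_3\mu_k,1\},&\rho_k\ge\eta_2\text{ and }\|s_k\|>\Delta_k/2,\\
\mu_k,&\text{otherwise.}\end{cases}$$

For $\omega(t)=\kappa t^\alpha$, this is the power rule as stated in [15], with its multiplier capped at $\kappa$. It satisfies C.Ceil($\omega$). As long as all ratios equal $1$, we have $\mu_k=1$ and C.Floor($\omega$) holds.

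In general, the multiplier and the gradient can fall together, and C.Floor is not guaranteed. We therefore give a separate argument for the upper bound.

**Theorem 5.2.** *If $\omega$ is subcritical, then R-grad($\omega$) has $W(\varepsilon)=\mathcal O(1/(\varepsilon\omega(\varepsilon)))$.*

*Proof.* Take $q$ and $t_*$ from (3.2), let $\varepsilon\le t_*$, and let $K$ be a checkpoint. Put $\Psi_k=\mu_kG_k$ and $b=1+L\omega(t_*)/t_*$. We bound $\Psi_{k+1}$ in three cases.

*Case 1: $k\in\mathcal U$.* Then $\Psi_{k+1}=\gamma_1\Psi_k\le q\Psi_k$.

*Case 2: $k\in\mathcal S$ and $G_k\le t_*$.* Here $E(\Delta_k)\le\mu_kE(\omega(G_k))\le q\Psi_k$. Multiply Lemma 2.1(c) by $\mu_{k+1}\le\min\{1,\gamma_3\mu_k\}$ to get
$$\Psi_{k+1}\le q\Psi_k+2\gamma_3P_k/\omega(G_k).$$

*Case 3: $k\in\mathcal S$ and $G_k>t_*$.* Here $L\Delta_k\le(b-1)G_k$. Thus $G_{k+1}\le bG_k$, and Lemma 2.1(a) gives $P_k\ge G_k\Delta_k/(2b)=\Psi_k\omega(G_k)/(2b)$. Consequently,
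$$\Psi_{k+1}\le\gamma_3b\Psi_k\le2\gamma_3b^2P_k/\omega(G_k).$$

Summing these inequalities yields
$$\sum_{k<K}\Psi_k\le\frac1{1-q}\Big(G_0+\frac{2\gamma_3b^2F}{\eta\,\omega(\varepsilon)}\Big).\tag{5.1}$$

Let $c_1=\min\{c_0,1/\gamma_3\}$. Call $k<K$ *wide* if $\Delta_k\ge c_1\omega(\varepsilon)$, and *narrow* otherwise. At a wide iteration,
$$\Psi_k=\Delta_kG_k/\omega(G_k)\ge c_1\varepsilon.$$
By (5.1), the number $N_w$ of wide iterations is $\mathcal O(1/(\varepsilon\omega(\varepsilon)))$.

At a narrow iteration, $\Delta_k<c_0R(\varepsilon)$. Such an iteration is successful, since otherwise the next successful one, which precedes $K$, would contradict Lemma 2.2(ii). Lemma 2.2(i) then gives $\rho_k\ge\eta_2$ and $\|s_k\|=\Delta_k$. Since $\mu_k<c_1\le1/\gamma_3$, it follows that $\mu_{k+1}=\gamma_3\mu_k$.

Wide iterations have $\mu_{k+1}\ge\gamma_1\mu_k$. Therefore
$$\gamma_3^{K-N_w}\gamma_1^{N_w}\le\mu_K\le1,$$
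so $K=\mathcal O(N_w)$. Lemma 3.2 completes the proof. ∎

### 5.4 Summary of verifications

It remains to check the classical upper bound for an arbitrary anchor. The counting argument is that of [8, 15].

**Proposition 5.3.** *For any anchor, each of the three rules has $W(\varepsilon)=\mathcal O(\varepsilon^{-2})$.*

*Proof.* Let $\varepsilon\le1$ and let $K$ be a checkpoint. We have $\omega(\varepsilon)\ge\varepsilon\omega(1)$ and $R(\varepsilon)\ge\varepsilon R(1)$. For R-cap and R-DFO, Proposition 3.3 thus gives $\Delta_k=\Omega(\varepsilon)$ for $k<K$.

For R-grad, put $c=(1-\eta_2)/(2L)$. By Lemma 2.1(b), the multiplier decreases only when $\mu_k>cG_k/\omega(G_k)\ge c\varepsilon/\omega(\varepsilon)$. Hence $\mu_k\ge\min\{1,\gamma_1c\varepsilon/\omega(\varepsilon)\}$, and both $\mu_k$ and $\Delta_k$ are $\Omega(\varepsilon)$.

By Lemma 2.1(a), there are $\mathcal O(\varepsilon^{-2})$ successful iterations below $K$. The radius, or the multiplier in the case of R-grad, is multiplied by at most $\gamma_3$ on $\mathcal S$ and at most $\gamma_2$ on $\mathcal U$. It starts bounded and remains $\Omega(\varepsilon)$, so there are also $\mathcal O(\varepsilon^{-2})$ unsuccessful iterations. Now apply Lemma 3.2. ∎

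**Theorem 5.4** (exact complexity). *For R-cap($\omega$) and R-grad($\omega$):*

*(i) if $\omega$ is subcritical, then $W(\varepsilon)=\Theta(1/(\varepsilon\omega(\varepsilon)))$;*

*(ii) if $\omega$ is supercritical, then $W(\varepsilon)=\Theta(\varepsilon^{-2})$.*

*For R-DFO($\omega$), the conclusion of (i) holds if $\gamma_3\omega$ is subcritical, and that of (ii) holds if $\gamma_2\omega$ is supercritical.*

*Proof.* Part (i) combines Theorem 3.4 or Theorem 5.2 with Proposition 4.1. Part (ii) combines Theorem 4.3 with Proposition 5.3. ∎

For $\nu=1$ and $\omega(t)=\kappa t^\alpha$, we obtain the following table, which contains (1.1).

| Exponent | R-cap, R-grad | R-DFO | $W(\varepsilon)$ |
|---|---|---|---|
| $0<\alpha<1/2$ | any $\kappa$ | any $\kappa$ | $\Theta(\varepsilon^{-2})$ |
| $\alpha=1/2$ | $L_H\kappa^2>2$ | $L_H\kappa^2>2/\gamma_2^2$ | $\Theta(\varepsilon^{-2})$ |
| $\alpha=1/2$ | $L_H\kappa^2<2$ | $L_H\kappa^2<2/\gamma_3^2$ | $\Theta(\varepsilon^{-3/2})$ |
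| $1/2<\alpha\le1$ | any $\kappa$ | any $\kappa$ | $\Theta(\varepsilon^{-(1+\alpha)})$ |

For general $\nu$, the complexity is $\Theta(\varepsilon^{-2})$ when $\alpha<1/(1+\nu)$ and $\Theta(\varepsilon^{-(1+\alpha)})$ when $\alpha>1/(1+\nu)$.

**Remark 2** (unknown Lipschitz constant). Let $\nu=1$ and $\omega(t)=\sqrt t/\log(e^2+1/t)$. This is an anchor, because $t\omega'(t)/\omega(t)\in[1/2,1]$, and all its multiples are subcritical for every $L_H$. Each of the three rules then has complexity $\Theta(\varepsilon^{-3/2}\log(1/\varepsilon))$, without using $\varepsilon$, $F$, $L$ or $L_H$.

**Remark 3** (the cap on the multiplier is needed). Replace $\min\{\gamma_3\mu_k,1\}$ by $\gamma_3\mu_k$ in R-grad($\omega$), with any anchor. In Theorem 4.2, take $d_k=d_0(1+k/n)^{-1/4-\zeta}$ with $0<\zeta\le1/4$. Choose $\sigma$ small and $n$ large, so that $G_{k+1}/G_k\ge\max\{1/2,1/\gamma_3\}$. Replace $f$ by $\ell f(x/\ell)$, with $\ell$ small enough that $\|s_0\|\le\omega(G_0)$.

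If $\Delta_k/2<\|s_k\|\le\Delta_k$, then $\Delta_{k+1}\ge\Delta_k$. If $\|s_k\|\le\Delta_k/2$, then $\Delta_{k+1}\ge\Delta_k/2$. In both cases $\Delta_{k+1}\ge\|s_{k+1}\|$. The uncapped rule therefore follows the Newton sequence, and $G_k=\Omega(k^{-1/2-2\zeta})$ on a function with Lipschitz gradient and Hessian.

## 6 Conclusion

Radius updates that share a first-order complexity bound can have different worst-case exponents on the Newton model. For the rules capped by an anchor $\omega$, and for Lipschitz Hessians, the exponent is decided by comparing $\omega(t)$ with $\sqrt{2t/L_H}$. Below this radius the complexity is $\Theta(1/(\varepsilon\omega(\varepsilon)))$, so a larger cap helps. Above it, by any fixed factor, the complexity is that of gradient descent.

We have not determined the complexity at $L_H\kappa^2=2$. The exact threshold also remains open for R-DFO and for $\nu<1$. Finally, the upper bounds use exact subproblem solutions through Lemmas 2.1(c) and 2.2(ii), and we make no claim for truncated conjugate gradient steps.
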